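# On the Price of Variable Selection: Hotelling's $T^2$-test Is the Unique Maximin Test for Every $N>p$, with Sharp Stability Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test based on a few selected variables can be more powerful than Hotelling's $T^2$-test against many alternatives. We bound from below what any such gain must cost in the one-sample normal problem, with unknown covariance matrix, dimension $p\ge2$ and any sample size $N>p$. Suppose that a level-$\alpha$ test falls short of the $T^2$-test by at most $\ell$ at all alternatives having one prescribed noncentrality. Then, over any bounded range of noncentralities, the two power functions differ by $O(\ell^{1-\kappa})$, and the two tests disagree with probability $O(\ell^{1/2-\kappa})$, for every $\kappa>0$. The constants depend on $\kappa$, $p$, $N$, $\alpha$ and the noncentralities, but not on the test. The exponents $1$ and $1/2$ cannot be increased. In particular, the $T^2$-test is admissible against each single value of the noncentrality. It is the only maximin test and the only most stringent test.

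## 1. Introduction

The testing problem is recalled in §1.1. The question and its answer are given in §1.2, and earlier work is discussed in §1.3.

*1.1. Hotelling's $T^2$-test.* Let $X_1,\dots,X_N$ be independent $N_p(\mu,\Sigma)$ vectors, where $N>p\ge2$ and $\Sigma$ is positive definite and unknown. The null hypothesis is $\mu=0$. Put
$$Z=\sqrt N\,\bar X,\qquad V=\sum X_iX_i',\qquad U=Z'V^{-1}Z .$$
The statistic $U$ is an increasing function of $T^2$, so the $T^2$-test of size $\alpha\in(0,1)$ is $\phi_0=1\{U>b\}$ for some $b\in(0,1)$. Its power depends only on the noncentrality $\Lambda=N\mu'\Sigma^{-1}\mu$, and increases with it. The set $\{\Lambda=\lambda\}$ is called a *contour*.

*1.2. The price of variable selection.* Perlman [P] asked how much power is given up by using only a few of the variables. In examples with $p=2$, $N=3$ or $5$, and with $N=p+2$, he found large sets of alternatives on which one or two variables chosen by an oracle outperform $\phi_0$.

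An investigator has no oracle. However the variables are selected, the whole procedure amounts to one test $\phi$. By Stein's theorem [S], if $\phi$ has level $\alpha$ and gains power somewhere, then it loses power somewhere else. But Stein's proof finds the loss by letting $\Lambda\to\infty$, where it may have no practical importance. Might a test keep part of the oracle's gain and lose nothing, or next to nothing, at the signal strength that matters? It cannot.

**Theorem 1.1.** *Fix $N>p\ge2$, $0<\alpha<1$, and positive numbers $\lambda,\lambda',\kappa$. There is a constant $C$, depending only on these, with the following property. Let $0\le\ell\le1$, and let $\phi$ be any test such that*
$$\mathrm E\phi\le\alpha+\ell\ \text{ whenever }\Lambda=0,\qquad \mathrm E\phi\ge\mathrm E\phi_0-\ell\ \text{ whenever }\Lambda=\lambda. \tag{1.1}$$
*If $\kappa<\frac12$, then at every $(\mu,\Sigma)$ with $\Lambda\le\lambda'$,*
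$$|\mathrm E\phi-\mathrm E\phi_0|\le C\ell^{1-\kappa},\qquad \mathrm E|\phi-\phi_0|\le C\ell^{1/2-\kappa}. \tag{1.2}$$

Thus a level-$\alpha$ test that gains $g$ at even one alternative with $\Lambda\le\lambda'$ loses at least $cg^{1/(1-\kappa)}$ somewhere on the contour $\{\Lambda=\lambda\}$. Here $c>0$ does not depend on the test.

**Corollary 1.2.** *Let $N>p\ge2$ and $\lambda>0$. A level-$\alpha$ test that is at least as powerful as $\phi_0$ on $\{\Lambda=\lambda\}$ equals $\phi_0$ almost everywhere. Up to null sets, $\phi_0$ is the only maximin level-$\alpha$ test against $\{\Lambda=\lambda\}$ or $\{\Lambda\ge\lambda\}$, and the only most stringent level-$\alpha$ test.*

**Proof.** All but the last assertion follow from (1.2) with $\ell=0$. By invariance, the envelope power function depends only on $\Lambda$. Its excess over the power of $\phi_0$ is continuous and vanishes at $0$ and $\infty$, so it is greatest at some $\lambda>0$. A test that is at least as stringent as $\phi_0$ is at least as powerful on that contour. $\square$

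**Example 1.3.** Neither exponent in (1.2) can be raised above $1$ or $1/2$, respectively. Let $\phi_1$ be the size-$\alpha$ $t^2$-test on the first variable, and take $\phi=(1-\ell)\phi_0+\ell\phi_1$. Then (1.1) holds. When $\Sigma=I$ and only $\mu_1$ is nonzero, $\phi$ gains a fixed positive multiple of $\ell$, by [DGP, Theorem 2.1].

Next, replace $\phi_0$ on $\{|U-b|\le t\}$ by the constant that preserves its size. The likelihood ratio of $U$ is smooth, so (1.1) holds with $\ell=O(t^2)$, whereas $\mathrm E|\phi-\phi_0|$ has exact order $t$. $\square$

*1.3. Earlier work and the method.* For $p=1$, admissibility on a contour is due to Lehmann and Stein [LS]. For $p\ge2$, Kiefer and Schwartz [KS] showed that $\phi_0$ is proper Bayes, with a prior that spreads $\Lambda$ over an interval reaching down to $0$.

The Hunt–Stein theorem does not apply to the nonamenable group $GL(p)$; see [PLHG] for a recent discussion. Giri, Kiefer and Stein [GKS] used the triangular group to reduce the maximin property to an integral equation, which they solved for $p=2$, $N=3$. Shalaevskii [Sh] carried that program further. Local, asymptotic and approximate versions appear in [GK] and [LPS]. No priority is claimed here for the maximin property itself. Averaging over the triangular group can erase the difference between two tests, so it gives neither uniqueness nor (1.2). I know of no published proof of either for $p\ge2$.

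Section 2 studies the exit law of a Markov chain, built from the "saw-tooth" semigroups of Carmona, Petit and Yor [CPY], whose eigenfunctions generalize the likelihood ratio of [GKS]. Section 3 moves the prior of [KS] onto one contour by an $L^2$ estimate, at the cost of making it a signed measure. Section 4 constructs averaging weights that restore its positivity up to a very small error. Section 5 combines these steps.

Below, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $p,N,\alpha,\lambda$ and on any indices declared fixed. They never depend on the test, or on the variables $a,h,M,\epsilon,L$ introduced later.

## 2. A Markov chain and its exit law

*2.1. One level.* For a number $a\ge1$, write $\Phi_a(x)={}_1F_1(a;\frac12;x)$. The following semigroup is one of those in [CPY]. A short construction is included.

**Lemma 2.1.** *There is a Markov semigroup $P_t$ on $[0,\infty)$, unchanged by a common rescaling of time and space, such that $P_t(x,\cdot)$ is carried by $[0,x+t]$ and*
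$$\int\Phi_a(sy)\,P_t(x,dy)=e^{st}\Phi_a(sx)\qquad(s\ge0), \tag{2.1}$$
$$P_t(x,\{x+t\})\ge\Big(\frac{x}{x+t}\Big)^{a-1/2}\qquad(x>0). \tag{2.2}$$
*The measure $P_t(0,\cdot)$ has density $p_t(y)=c_a\,y^{-1/2}(t-y)^{a-3/2}\,t^{1-a}$ on $(0,t)$.*

**Proof.** Define $\mathcal L$ on polynomials by $\mathcal L1=0$ and $\mathcal Lx^k=\frac{k(k-1/2)}{k+a-1}x^{k-1}$. Let $\beta\sim\mathrm{Beta}(a-1,1)$, with $\beta=0$ if $a=1$. Checking on monomials gives
$$\mathcal Lq(x)=q'(x)+\frac{a-\frac12}{x}\,\mathrm E[q(\beta x)-q(x)]\quad(x>0),\qquad \mathcal Lq(0)=\frac{q'(0)}{2a}. \tag{2.3}$$
The series $e^{t\mathcal L}q$ terminates. Suppose that $q\ge0$ on $[0,z]$, let $\eta>0$, and consider $y(t,x)=e^{t\mathcal L}q(x)+\eta t$ on the triangle $\{t,x\ge0,\ t+x\le z\}$.

At a minimum point with $t>0$, (2.3) would give $\partial_ty>s\,\partial_xy$, where $s=1$ if $x>0$ and $s=1/(2a)$ if $x=0$. Then $y$ would decrease in the direction $(-1,s)$, which stays in the triangle. So the minimum occurs at $t=0$, and $y\ge0$.

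Letting $\eta\downarrow0$, we see that $q\mapsto e^{t\mathcal L}q(x)$ is integration against a probability measure $P_t(x,\cdot)$ on $[0,x+t]$. The semigroup and scaling properties follow from the moments. The $k$th moment of $P_t(0,\cdot)$ is $t^k(\frac12)_k/(a)_k$, which identifies $p_t$. Termwise, $\mathcal L\Phi_a(s\,\cdot)=s\Phi_a(s\,\cdot)$, and (2.1) follows by rearranging a positive series.

Finally, take $q(y)=y^k$. By (2.3), $(x+s)^{1/2-a}(P_{t-s}q)(x+s)$ is nonincreasing in $s\in[0,t]$. Compare the two endpoints, divide by $(x+t)^k$, and let $k\to\infty$ to obtain (2.2). $\square$

*2.2. The cascade.* From now on $a=(a_1,\dots,a_p)$ ranges over the cube
$$\mathcal A=[a_*,\,a_*+p^2]^p,\qquad a_*=\tfrac12(N-p+1)\ge1 .$$
For $\delta\in[0,\infty)^p$ put $\delta_+=\sum\delta_i$. Define a kernel $\mathbf P_t(\delta,d\tilde\delta)$ as follows. Set $t_p=t$. For $i=p,p-1,\dots,1$, draw $\tilde\delta_i$ from $P_{t_i}(\delta_i,\cdot)$ with parameter $a_i$, and set
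$$t_{i-1}=t_i+\delta_i-\tilde\delta_i\ge0 .$$
Each level thus passes its unused time to the level below, and $\tilde\delta_+=\delta_++t-t_0\le\delta_++t$. For $r\in[0,\infty)^p$ let
$$F_a(r,\delta)=\prod_{i=1}^p\Phi_{a_i}(r_i\delta_i/2)\,\exp\Big\{\tfrac12\delta_i\sum_{j<i}r_j\Big\}.$$

**Lemma 2.2.** *The functions $F_a(r,\cdot)$ determine compactly supported finite signed measures, and*
$$\mathbf P_tF_a(r,\cdot)=e^{tr_+/2}F_a(r,\cdot). \tag{2.4}$$
*Consequently $\mathbf P_s\mathbf P_t=\mathbf P_{s+t}$.*

**Proof.** The coefficient of $r_1^{k_1}\cdots r_p^{k_p}$ in $F_a$ is a homogeneous polynomial in $\delta$ whose lexicographically leading monomial is $\delta_1^{k_1}\cdots\delta_p^{k_p}$. These coefficients therefore span all polynomials.

For (2.4), use induction on $p$ and put $s=\sum_{j<p}r_j$. Given $\tilde\delta_p$, the expected value of the first $p-1$ factors is their initial value times $e^{st_{p-1}/2}$. The last factor is $e^{s\tilde\delta_p/2}\Phi_{a_p}(r_p\tilde\delta_p/2)$. Now use $t_{p-1}+\tilde\delta_p=t+\delta_p$ and (2.1). $\square$

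The law $\mathbf P_t(0,\cdot)$ is that of $tY$, where
$$t_p=1,\qquad t_{i-1}=\beta_it_i,\qquad Y_i=t_i-t_{i-1},$$
and the $\beta_i\sim\mathrm{Beta}(a_i-\frac12,\frac12)$ are independent. The density of $Y$ is proportional to
$$\prod_iY_i^{-1/2}\,t_{i-1}^{a_i-3/2}\,t_i^{1-a_i}. \tag{2.5}$$

*2.3. The exit law.* We identify a measure in $\delta$ with the measure in $\xi\in\mathbb R^p$ that is invariant under sign changes and is mapped to it by $\delta_i=\xi_i^2$. Then $\{\delta_+=\lambda\}$ becomes the sphere $\mathbb S=\{\|\xi\|^2=\lambda\}$, with surface measure $d\xi$. Let $g_a$ be the law of $\lambda Y/Y_+$.

Given a measure $m$ on $\{\delta_+\le\lambda\}$, run the chain with kernel $\mathbf P_h$ from $m$. Multiply the mass by $e^{-bh/2}$ at each step, and stop on first entering $\{\delta_+>\lambda\}$. Call the stopped measure $mH_h$.

**Proposition 2.3.** *(i) Every weak limit $m$ of $\mathbf P_\lambda(0,\cdot)H_h$, as $h\to0$, satisfies $c\,g_a\le m\le C g_a$. Also $g_a\ge c\,d\xi$.*

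*(ii) Fix $0<\kappa<1$. If $a,a'\in\mathcal A$ and $\max_i|a_i'-a_i|\le\kappa/4$, then $g_{a'}(E)\le Cg_a(E)^{1-\kappa}$ for every Borel set $E$.*

**Proof.** Part (ii) is Hölder's inequality. Indeed, the likelihood ratio of $(\beta_i)$ is at most $C\prod\beta_i^{-\kappa/4}$, and $\mathrm E\beta_i^{-1/4}\le C$.

For (i), index the chain as $\delta(t)$, $t=\lambda,\lambda+h,\dots$, so that $\delta(t)$ has the law of $tY$. Exit at time $t$ requires
$$\lambda<\delta_+(t)\le\lambda+h. \tag{2.6}$$
For given $Y$, the number of grid times with $\lambda<tY_+\le\lambda+h$ is between $1$ and $2/Y_+$. Each carries a discount factor at most $\exp\{-\frac{b\lambda}2(Y_+^{-1}-1)\}$. This gives $m\le Cg_a$.

For the lower bound, first consider one level, with parameter $a_i$. Let $0<\zeta t\le s\le t$. Draw $x$ from $P_s(0,\cdot)$ and then $y$ from $P_{t-s}(x,\cdot)$. The unused times are $l'=s-x$ and $l=t-y$.

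If $l\le s/2$, then (2.2) and the formula for $p_t$ give
$$\Pr[l'=l\mid l]\ge\frac{p_s(s-l)}{p_t(t-l)}\Big(\frac{s-l}{t-l}\Big)^{a_i-1/2}=\Big(\frac{1-l/s}{1-l/t}\Big)^{a_i-1}\ge2^{1-a_i}. \tag{2.7}$$
If $l>s/2$, then
$$\Pr[l'\ge s/8\mid l]\ge c(\zeta). \tag{2.8}$$
To see this, rescale so that $s=1$, and note that
$$\int_{3/4}^{7/8}p_z(x)\,dz\le Cp_1(x)\,1\{x\le\tfrac78\}.$$
Apply $P_{t-1}$ to both sides. On the event $\{l'\ge\frac18\}$, the density of $y$ is then at least $c\int_{3/4}^{7/8}p_{z+t-1}(y)\,dz$. For $y<t-\frac12$ this is at least $c(\zeta)p_t(y)$, which proves (2.8).

Now let $\lambda<t\le2\lambda$, and put
$$t_i=t-\sum_{j>i}\delta_j(t),\qquad t_i'=\lambda-\sum_{j>i}\delta_j(\lambda).$$
By the semigroup property, $(t'_{i-1},t_{i-1})$ arises from $(t_i',t_i)$ just as $(l',l)$ arose from $(s,t)$. The conditional law of $t_{i-1}$ does not involve $t_i'$. Hence, given $\delta(t)$, we may apply (2.7) or (2.8) at each level in turn.

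Put $\zeta=8^{-p}/2$. With conditional probability at least $c$, we obtain both $t_i'\ge\zeta t_i$ for all $i$, and $t_{i-1}'=t_{i-1}$ whenever $t_{i-1}\le\zeta t_i/2$. If $t_0/t\le\eta:=(\zeta/2)^p$, the latter occurs for some $i$. All lower clocks then agree, so $t_0'=t_0$.

The quantity $s-\delta_+(s)$ is nondecreasing along the chain. So $t_0'=t_0$ means that $\delta_+$ has increased by exactly $h$ at each step. Under (2.6), the first exit then occurs at time $t$. For small $h$, (2.6) and $t_0/t\le\eta$ imply $t\le2\lambda$. Therefore
$$m\ge c\Pr[\lambda Y/Y_+\in\cdot\,,\ 1-Y_+\le\eta].$$

On $\{1-Y_+\ge\eta/2\}$, the density (2.5) is within constant factors of $\prod Y_i^{-1/2}$, which corresponds to Lebesgue measure in $\xi$. So the part of $g_a$ coming from $\{1-Y_+>\eta\}$ is at most $C\,d\xi$, while the part coming from $\{\eta/2\le1-Y_+\le\eta\}$ is at least $c\,d\xi$. Both remaining assertions follow. $\square$

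## 3. Signed priors on one contour

*3.1. Natural parameters.* Put $K=\Sigma^{-1}$ and $\theta=\sqrt NK\mu$. Let $\mathcal T$ be the group of upper triangular matrices with positive diagonal, and write
$$K=AA',\qquad\theta=A\xi\qquad(A\in\mathcal T).$$
Then $\Lambda=\|\xi\|^2$ and $d\theta\,dK=|K|^{1/2}d\xi\,dK$. The sample has density
$$(2\pi)^{-Np/2}|K|^{N/2}e^{-\Lambda/2}\exp\{\theta'Z-\tfrac12\operatorname{tr}KV\}.$$
For a signed measure or a density $f$ in $(\theta,K)$, define
$$\hat f(Z,V)=\int\exp\{\theta'Z-\tfrac12\operatorname{tr}KV\}\,df\qquad(Z\in\mathbb R^p,\ V\succ0).$$
Call $f$ *symmetric* if it is invariant under $(\theta,K)\mapsto(O\theta,OKO')$ for all orthogonal $O$.

Let $\mathcal H$ be $L^2$ of Lebesgue measure on $\{K\succeq I,\ \Lambda\le\lambda\}$. Let $\mathcal H_{\mathbb S}$ be $L^2$ of $|K|^{1/2}d\xi\,dK$ on $\{K\succeq I,\ \xi\in\mathbb S\}$. Elements of these spaces are regarded as densities of signed measures.

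**Proposition 3.1.** *There are bounded linear maps $\sigma:\mathcal H\to\mathcal H_{\mathbb S}$ and $G:\mathcal H\to\mathcal H$, commuting with the orthogonal group, such that*
$$\hat f=\widehat{\sigma[f]}+\tfrac12(b-U)\,\widehat{G[f]}. \tag{3.1}$$

**Proof.** Let $\tau_t$ be the image of $(2\pi)^{-p/2}dz$ under $z\mapsto(\sqrt t\,z,zz')$, $z\in\mathbb R^p$. As in [KS],
$$\hat\tau_t=|V|^{-1/2}e^{tU/2}.$$
Let $D$ be the constant-coefficient differential operator in $K$ that multiplies transforms by $|V|$. For $f\in\mathcal H$, the distribution $\mathcal E_hf=D(\tau_h*\tau_0*f)$ has transform $e^{hU/2}\hat f$. It is supported in $\{K\succeq I,\ \Lambda\le\lambda+h\}$, because the condition
$$\begin{pmatrix}t&\theta'\\ \theta&K\end{pmatrix}\succeq0$$
is preserved by addition, and for $K\succ0$ it means $\Lambda\le t$.

Take $Z$ purely imaginary and $V$ complex symmetric with real part $\eta I$, $\eta>0$. Then $\operatorname{Re}V^{-1}\succ0$, so $|e^{hU/2}|\le1$. By Plancherel's theorem, $\mathcal E_h$ is a contraction for the weight $e^{-\eta\operatorname{tr}K}$. Letting $\eta\downarrow0$ gives $\|\mathcal E_hf\|_2\le\|f\|_2$.

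For $0<h\le\lambda$, put $f_0=f$ and
$$f_k=e^{-bh/2}1_{\{\Lambda\le\lambda\}}\mathcal E_hf_{k-1},\qquad s_k=e^{-bh/2}1_{\{\Lambda>\lambda\}}\mathcal E_hf_{k-1},$$
$$\sigma_h=\sum_{k\ge1}s_k,\qquad G_h=h\sum_{k\ge0}f_k .$$
Since $\|f_k\|^2+\|s_k\|^2\le e^{-bh}\|f_{k-1}\|^2$, we have $\|G_h\|\le C\|f\|$ and $\sum e^{bhk}\|s_k\|^2\le\|f\|^2$. By Cauchy–Schwarz, $\|\sigma_h\|^2\le\|f\|^2/(bh)$. Telescoping gives
$$\hat f=\hat\sigma_h+h^{-1}\big(1-e^{h(U-b)/2}\big)\hat G_h. \tag{3.2}$$

The function $\sigma_h$ lives on the shell $\lambda<\|\xi\|^2\le\lambda+h$. Its radial projection onto $\mathbb S$ therefore has squared norm at most $Ch\|\sigma_h\|^2\le C\|f\|^2$ in $\mathcal H_{\mathbb S}$. By separability, there is one sequence $h\to0$ along which these projections and the $G_h$ converge weakly for every $f$. Call the limits $\sigma[f]$ and $G[f]$. Every step commutes with the orthogonal group.

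Suppose that $\varphi$ is continuous and $|\varphi|\le\bar\varphi(K)$ on $\{\Lambda\le2\lambda\}$, where $\int_{K\succeq I}\bar\varphi^2|K|^{1/2}dK<\infty$. Then
$$\int\varphi\,d\sigma_h\to\int\varphi\,d\sigma[f],\qquad\int\varphi\,dG_h\to\int\varphi\,dG[f]. \tag{3.3}$$
Indeed, radial projection changes the first integral by at most $C\|f\|$ times the $L^2$ norm of the oscillation of $\varphi$ across the shell. That norm tends to $0$ by dominated convergence.

Because $\|\theta\|^2\le\Lambda\operatorname{tr}K$, (3.3) applies to $\exp\{\theta'Z-\frac12\operatorname{tr}KV\}$. Thus (3.2) yields (3.1). $\square$

*3.2. Reduction to the cascade.* On $\{K\succeq I\}$ we have $A_{ii}\ge1$. Define
$$\chi_a=\prod_iA_{ii}^{1-i-2a_i},\qquad w=|K|^{-N/2+1/16}\prod_iA_{ii}^{p-i}.$$
For each fixed multi-index $\mathbf k$,
$$|\partial_a^{\mathbf k}\chi_a|\le Cw\qquad(a\in\mathcal A,\ K\succeq I). \tag{3.4}$$

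Let $k_1\ge\dots\ge k_p$ be the eigenvalues of $K$. Harish-Chandra's estimate for the basic spherical function [HC, Theorem 3], applied to $SL(p,\mathbb R)$, states that
$$\int_{O(p)}\prod_iA_{ii}(OKO')^{\frac{p+1}2-i}\,dO\le C\Big(1+\log\frac{k_1}{k_p}\Big)^C\prod_jk_j^{(2j-p-1)/4}.$$
Hence, on $\{K\succeq I\}$, the orthogonal average of $w$ satisfies
$$\bar w\le C\prod_jk_j^{(j-1-N)/2+1/8}. \tag{3.5}$$
The eigenvalue Jacobian of $dK$ is at most $C\prod k_j^{p-j}$. Since $N\ge p+1$,
$$\int_{K\succeq I}\bar w^2|K|^{1/2}dK\le C\prod_j\int_1^\infty k_j^{\,p-N-1/4}\,dk_j<\infty .$$
It follows that
$$\int w\,d|f|=\int\bar w\,d|f|\le C\|f\|_2 \tag{3.6}$$
for symmetric $f$ in $\mathcal H_{\mathbb S}$ or in $L^2\{K\succeq I,\ \Lambda\le2\lambda\}$. Since $|K|^{-N/2}\le\bar w$, we also have $\int|K|^{-N/2}d|f|\le C\|f\|_2$ without symmetry.

For symmetric $f$, let $f^a$ be the $\xi$-marginal of $\chi_af$. It is invariant under sign changes, so it may be viewed as a measure in $\delta$.

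**Lemma 3.2.** *Let $f$ and $g$ be symmetric signed measures, on whose supports $\Lambda$ is bounded, with $\int\chi_a\,d(|f|+|g|)<\infty$. If $\hat g=e^{tU/2}\hat f$, then $g^a=f^a\mathbf P_t$.*

**Proof.** Write $V=R'R$ with $R\in\mathcal T$. Put $y=R'^{-1}Z$ and $r_i=y_i^2$, so that $r_+=U$. Let $dQ$ be Lebesgue measure on $\mathcal T$. We claim that
$$\int_{\mathcal T}\hat f(Q'Z,Q'VQ)\prod_iQ_{ii}^{2a_i-1}dQ=c_a(V)\int F_a(r,\delta)\,f^a(d\delta), \tag{3.7}$$
with $c_a(V)>0$.

Interchange the integrals and substitute $W=RQA$. The map $Q\mapsto QA$ has Jacobian $\prod A_{ii}^i$, so the inner integral becomes $c_a(V)\,\chi_a\,\mathrm E\exp(y'W\xi)$. Here the entries of $W$ are independent, standard normal above the diagonal, with $W_{ii}^2\sim\chi^2_{2a_i}$. Averaging the expectation over the signs of the $\xi_i$ gives $F_a(r,\delta)$. This proves (3.7).

The statistic $U$ is unchanged by $(Z,V)\mapsto(Q'Z,Q'VQ)$. So (3.7) and Lemma 2.2 give the result. $\square$

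Thus, for symmetric $f\in\mathcal H$, the construction in Proposition 3.1 reduces to the chain of §2.3 started from $f^a$. The measure $f_k^a$ is the unstopped mass after $k$ steps, and $\sigma_h^a=f^aH_h$. Moreover, $\sigma_h^a\to\sigma[f]^a$ and $G_h^a\to G[f]^a$ weakly. To see this, apply (3.3) to the orthogonal average of $\chi_a$ times a continuous function of $\xi$.

*3.3. The truncated Kiefer–Schwartz prior.* Let
$$f_*=1\{I\preceq K-\theta\theta'/\lambda\preceq2I\},$$
and let $\nu$ be its image under $(\theta,K)\mapsto(0,K)$. The formula for $\hat\tau_t$ gives
$$\hat f_*=e^{\lambda U/2}\hat\nu. \tag{3.8}$$
The function $f_*$ is not square integrable, so we use $f_{(M)}=f_*1\{\|\theta\|\le M\}\in\mathcal H$, with $M\ge1$. On the support of $f_*$ we have $k_2\le2$, and $k_1$ has exact order $1+\|\theta\|^2$. By (3.5),
$$\int wf_*\le C,\qquad\int w\,(f_*-f_{(M)})\le CM^{-3/4},\qquad\|f_{(M)}\|_2\le CM^{p/2}. \tag{3.9}$$
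Write $\sigma_M=\sigma[f_{(M)}]$ and $G_M=G[f_{(M)}]$.

**Proposition 3.3.** *For large $M$, all $a\in\mathcal A$, and all Borel sets $E$, the measures $\sigma_M^a$ and $G_M^a$ are nonnegative, and*
$$c\,g_a(E)-CM^{-3/4}\le\sigma_M^a(E)\le Cg_a(E),\qquad c\le G_M^a(\mathbb R^p)\le C. \tag{3.10}$$
*For fixed $\kappa>0$ and a fixed multi-index $\mathbf k$,*
$$|\partial_a^{\mathbf k}\sigma_M^a(E)|\le CM^\kappa\big(g_a(E)+M^{-1}\big),\qquad|\partial_a^{\mathbf k}G_M^a(E)|\le CM^\kappa. \tag{3.11}$$

**Proof.** By (3.8) and Lemma 3.2, $f_*^a=(\int\chi_a\,d\nu)\,\mathbf P_\lambda(0,\cdot)$, and the scalar factor lies between $c$ and $C$. Also $0\le f_{(M)}^a\le f_*^a$, and their masses differ by at most $CM^{-3/4}$. The kernel $H_h$ preserves order and does not increase mass. So the first part of (3.10) follows from Proposition 2.3(i).

The upper bound for the mass of $G_M^a$ follows from the discounting. For the lower bound, note that $f_{(M)}^a$ puts mass at least $c$ on $\{\delta_+\le\lambda/2\}$. From there the chain cannot exit within time $\lambda/2$.

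For (3.11), fix a small $\eta>0$. Consider $F(a')=\sigma_M^{a'}(E)$ on a cube of side $\eta/4$ that lies in $\mathcal A$ and contains $a$. Put $x=g_a(E)+M^{-1}$, so that $M^{-1}\le x\le2$. By (3.10) and Proposition 2.3(ii),
$$\|F\|_\infty\le Cx^{1-\eta}.$$
By (3.4), (3.6) and (3.9), $\|F\|_{C^n}\le CM^{p/2}$ for each fixed $n$. Choose $n\ge|\mathbf k|/\eta$, and use the Landau–Kolmogorov interpolation inequality on a cube:
$$\|\partial^{\mathbf k}F\|_\infty\le C\|F\|_\infty^{1-|\mathbf k|/n}\,\|F\|_{C^n}^{|\mathbf k|/n}.$$
The right side is at most $Cx^{1-2\eta}M^{\eta p/2}\le CM^{\eta(2+p/2)}x$. Take $\eta(2+p/2)\le\kappa$. The argument for $G_M$ is the same, with $x=1$. $\square$

## 4. Nearly invariant weights

Let $0<\epsilon\le1/32$, and for $x\in\mathbb R^p$ put
$$[x]=\Big(\sum_ie^{i/\epsilon}|x_i|^\epsilon\Big)^{1/\epsilon}.$$
Let $\rho$ be the law of $Q\in\mathcal T$ when $B=Q^{-1}$, with columns $B_j$, has Lebesgue density proportional to
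$$\prod_{j=1}^p\frac{B_{jj}^{2\epsilon-1}}{1+B_{jj}^{2\epsilon}}\,[B_j]^{1-j-\epsilon}. \tag{4.1}$$
We have $\|x\|_\infty\le[x]\le e^{C/\epsilon^2}\|x\|_\infty$. On dividing each column by its diagonal entry, one finds that (4.1) has integral at most $C\epsilon^{-2p}$. Thus $\rho$ exists, and
$$\text{the density of $\rho$ is at least $e^{-C/\epsilon^2}$ on }\{I\preceq QQ'\preceq2I\}. \tag{4.2}$$

For $A\in\mathcal T$, let $J(\cdot,A)$ be the density of the law of $QA$ with respect to $\rho$. The map $B\mapsto AB$ has Jacobian $\prod A_{jj}^{p-j+1}$, so
$$J(Q,A)=\prod_jA_{jj}^{p-j+2\epsilon}\,\frac{1+B_{jj}^{2\epsilon}}{1+(A_{jj}B_{jj})^{2\epsilon}}\Big(\frac{[B_j]}{[AB_j]}\Big)^{j-1+\epsilon}. \tag{4.3}$$
In particular, $J(Q,sI)\le C$ for each fixed $s>0$.

**Lemma 4.1.** *If $K=AA'\succeq I$, then $|K|^{-N/2}J(Q,A)\le Cw$. Moreover, for each fixed $n$,*
$$|K|^{-N/2}J(Q,A)=(1+\epsilon D_Q)\chi_a\big|_{a=a(Q)}+O(\epsilon^nw), \tag{4.4}$$
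*uniformly in $Q$ and in such $A$. Here $a(Q)\in\mathcal A$, and $D_Q$ is a constant-coefficient differential operator in $a$ whose order and coefficients are at most $C$. Neither depends on $A$.*

**Proof.** The numbers $q_i(x)=e^{i/\epsilon}|x_i|^\epsilon/[x]^\epsilon$ sum to $1$. Since $t\mapsto t^\epsilon$ is subadditive, every $A\in\mathcal T$ satisfies
$$[Ax]^\epsilon/[x]^\epsilon=\sum_iq_i(x)A_{ii}^\epsilon+O\big(e^{-1/\epsilon}\|A\|^\epsilon\big). \tag{4.5}$$
If $K\succeq I$, then $\|A^{-1}\|\le1$. Applying (4.5) to $A^{-1}$ gives $[x]\le C[Ax]$. Hence
$$|K|^{-N/2}J\le C|K|^{-1/32}w. \tag{4.6}$$

Put $z_i=\log A_{ii}\ge0$, so that $\|A\|\le|K|^{1/2}=e^{z_+}$. Suppose first that $z_+\le\epsilon^{-1/4}$. Define
$$\Psi_j(y)=\log\sum_iq_i(B_j)e^{y_i},\qquad\Psi_0(y)=\sum_j\Big\{2y_j-\log\frac{1+B_{jj}^{2\epsilon}e^{2y_j}}{1+B_{jj}^{2\epsilon}}-\Psi_j(y)\Big\}.$$
These functions vanish at $0$. They are built from cumulant generating functions of bounded variables, so their derivatives of each order are bounded independently of $B$ and $\epsilon$. By (4.3) and (4.5),
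$$\log J=\sum_i(p-i)z_i-\frac1\epsilon\sum_j(j-1)\Psi_j(\epsilon z)+\Psi_0(\epsilon z)+O(\epsilon^n).$$

Put $d_i=\sum_j(j-1)q_i(B_j)\in[0,p^2]$. Taylor's formula gives
$$\log J=\sum_i(p-i-d_i)z_i+\Delta .$$
Here $\Delta=O(\epsilon^{1/2})$, and up to $O(\epsilon^n)$ it equals $\epsilon$ times a polynomial in $z$ with bounded degree and coefficients. The same is therefore true of $e^\Delta-1$. With $a_i(Q)=a_*+d_i/2$,
$$|K|^{-N/2}\prod_iA_{ii}^{p-i-d_i}=\chi_{a(Q)}.$$
Multiplying $\chi_a$ by $z_i$ is the same as applying $-\frac12\partial/\partial a_i$. This proves (4.4) in the present range.

If $z_+>\epsilon^{-1/4}$, then by (4.6) both the left side and the main term of (4.4) are at most $C(1+z_+)^Ce^{-z_+/16}w$ in absolute value. This is $O(\epsilon^nw)$. $\square$

## 5. Proof of Theorem 1.1

It suffices to treat small positive $\ell$. Larger values are absorbed in $C$, and the case $\ell=0$ follows by letting $\ell\downarrow0$.

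*5.1. Three identities and a bound.* Put $\psi=\phi-\phi_0$. Then $(b-U)\psi=|b-U|\,|\psi|$. Define
$$u(A,\xi)=e^{\Lambda/2}\,\mathrm E\psi,\qquad v(A,\xi)=\tfrac12e^{\Lambda/2}\,\mathrm E[(b-U)\psi]\ge0 .$$
Both are bounded by $C$ on $\{\Lambda\le\lambda\}$. By (1.1), $u\le\ell$ when $\xi=0$, and $u\ge-C\ell$ when $\xi\in\mathbb S$.

For $Q\in\mathcal T$ let $u_Q(A,\xi)=u(QA,\xi)$, and define $v_Q$ likewise. These are the functions $u$ and $v$ for the test $\phi(Q'^{-1}X_1,\dots,Q'^{-1}X_N)$, which also satisfies (1.1).

Write $\langle f,u\rangle=\int|K|^{-N/2}u\,df$. This equals $(2\pi)^{-Np/2}\int\psi\hat f$, the integral being over the sample space. Hence (3.1) gives
$$\langle f,u_Q\rangle=\langle\sigma[f],u_Q\rangle+\langle G[f],v_Q\rangle\qquad(f\in\mathcal H). \tag{5.1}$$
The identity (3.8) shows that $\psi\,(\hat f_*-e^{\lambda b/2}\hat\nu)\le0$, whence
$$\langle f_*,u_Q\rangle\le e^{\lambda b/2}\langle\nu,u_Q\rangle\le C\ell. \tag{5.2}$$
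By the definition of $J$,
$$\int\langle f,u_Q\rangle\,\rho(dQ)=\iint|K|^{-N/2}J(Q,A)\,u(Q,\xi)\,f(dA,d\xi)\,\rho(dQ). \tag{5.3}$$
The same identity holds with $|u|$ or $v$ in place of $u$.

Let $u^*(Q)$ and $v^*(Q)$ be the maxima of $|u(Q,\xi)|$ and $v(Q,\xi)$ over $\|\xi\|^2\le\lambda$, and let $v_*(Q)$ be the minimum of $v(Q,\xi)$ there. We compare the three finite quantities
$$\mathcal I=\int u^*d\rho,\qquad\mathcal B=\int\!\!\int_{\mathbb S}|u(Q,\xi)|\,d\xi\,\rho(dQ),\qquad\mathcal D=\int v^*d\rho .$$

Since $ZZ'\preceq V$ on the sample space, $|\theta'Z|\le\Lambda+\frac14\operatorname{tr}KV$. Therefore
$$c\,e^{-\Lambda}v(\sqrt{3/2}\,A,0)\le v(A,\xi)\le Ce^{\Lambda}v(A/\sqrt2,0). \tag{5.4}$$
It follows that $v^*(Q)\le Cv_*(Q/\sqrt3)$. Because $J(Q,I/\sqrt3)\le C$, we obtain the bound
$$\mathcal D\le C\int v_*\,d\rho. \tag{5.5}$$

*5.2. The contour controls the interior.* We show that, for integers $L\ge2$,
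$$\mathcal I\le L^{C_0}\big(\mathcal B+\mathcal D+e^{-L}\big), \tag{5.6}$$
where $C_0$ depends only on $p,N,\alpha,\lambda$.

The set $\mathcal C=\{(\theta,K):I\preceq K\preceq2I,\ \Lambda\le\lambda\}$ is a symmetric convex body. The functions $|K|^{-N/2}u_Q$ and $|K|^{-N/2}v_Q$ are holomorphic and bounded by $C$ for complex arguments with $\|K-\frac32I\|\le1$ and $\|\theta\|\le2\sqrt{2\lambda}$. By Cauchy's estimate, their Taylor polynomials of degree $2L$ about $(0,\frac32I)$ approximate them on $\mathcal C$ to within $Ce^{-L}$.

For polynomials $q$ of degree at most $2L$, the inequalities of Markov and Bernstein give the Nikolskii bounds
$$\sup_{\mathcal C}|q|\le L^C\int_{\mathcal C}|q|,\qquad\sup_{\mathbb S}|q(\cdot,I)|\le L^C\int_{\mathbb S}|q(\cdot,I)|. \tag{5.7}$$
Let $(e_j)$ be an orthonormal basis of these polynomials in $L^2(\mathcal C)\subset\mathcal H$. It has at most $L^C$ elements. By (5.7),
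$$u^*(Q)\le L^C\Big(\sum_j|\langle e_j,u_Q\rangle|+e^{-L}\Big), \tag{5.8}$$
$$\sup_{\mathbb S}|u(Q,\cdot)|\le L^C\Big(\int_{\mathbb S}|u(Q,\xi)|\,d\xi+e^{-L}\Big). \tag{5.9}$$

The densities
$$\bar\sigma=\Big(\sum_j\sigma[e_j]^2\Big)^{1/2},\qquad\bar G=\Big(\sum_jG[e_j]^2\Big)^{1/2}$$
do not depend on the choice of basis, so they are symmetric. Their norms are at most $L^C$. By (5.1) and (5.8),
$$u^*(Q)\le L^C\big(\langle\bar\sigma,|u_Q|\rangle+\langle\bar G,v_Q\rangle+e^{-L}\big).$$
Integrate with respect to $\rho$. Then (5.3), the first assertion of Lemma 4.1, (3.6) and (5.9) give (5.6).

*5.3. The reverse inequality.* Fix an integer $r\ge1$. We show that, for sufficiently small $\epsilon$,
$$\mathcal B+\mathcal D\le C(\epsilon^r\mathcal I+\ell). \tag{5.10}$$

Take $M=\epsilon^{-2r}$. By (5.1) and (5.2),
$$\langle\sigma_M,u_Q\rangle+\langle G_M,v_Q\rangle\le C\ell+\langle f_*-f_{(M)},|u_Q|\rangle. \tag{5.11}$$
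By (5.3), Lemma 4.1 and (3.9), the $\rho$-integral of the right side is at most $C(\ell+\epsilon^r\mathcal I)$.

On the left side use (5.3) and (4.4) with $n=r(p+1)$, so that $\epsilon^nM^{p/2}=\epsilon^r$. By (3.6) and (3.9), its $\rho$-integral is
$$\int\Big\{\int u(Q,\xi)\,m_Q(d\xi)+\int v(Q,\xi)\,m_Q'(d\xi)\Big\}\rho(dQ)+O\big(\epsilon^r(\mathcal I+\mathcal D)\big), \tag{5.12}$$
where
$$m_Q=(1+\epsilon D_Q)\sigma_M^a,\qquad m_Q'=(1+\epsilon D_Q)G_M^a,\qquad a=a(Q).$$

Apply Proposition 3.3 with $\kappa=1/(4r)$, so that $M^\kappa=\epsilon^{-1/2}$. For small $\epsilon$ and every Borel set $E\subset\mathbb S$,
$$m_Q(E)\ge(c-C\epsilon^{1/2})\,g_a(E)-C\epsilon^r\ge c\int_Ed\xi-C\epsilon^r .$$
So the negative part of $m_Q-c\,d\xi$ has mass at most $C\epsilon^r$. The total variation of $m_Q$ is at most $C$. Since $u+C\ell\ge0$ on $\mathbb S$, it follows that
$$\int u(Q,\xi)\,m_Q(d\xi)\ge c\int_{\mathbb S}|u(Q,\xi)|\,d\xi-C\epsilon^ru^*(Q)-C\ell .$$
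Proposition 3.3 also gives
$$\int v(Q,\xi)\,m_Q'(d\xi)\ge c\,v_*(Q)-C\epsilon^{1/2}v^*(Q).$$
By (5.5), the expression (5.12) is therefore at least $c(\mathcal B+\mathcal D)-C(\epsilon^r\mathcal I+\ell)$ for small $\epsilon$. Comparison with (5.11) proves (5.10).

*5.4. Conclusion.* Choose
$$r>4C_0,\qquad L=\lfloor\log(1/\ell)\rfloor,\qquad\epsilon=L^{-1/4}.$$
Substitute (5.10) into (5.6). For small $\ell$, the coefficient of $\mathcal I$ on the right is below $\frac12$. Hence $\mathcal I+\mathcal D\le L^C\ell$.

By (4.2), $\int_{\mathcal C}(|u|+v)\le\ell e^{C\sqrt L}$. The polynomial approximation of §5.2 and (5.7) turn this into a pointwise bound on $\mathcal C$, and in particular at $A=I$. The same argument applies to every transformed test. Thus
$$|u(A,\xi)|+v(A,\xi)\le\ell\exp\big\{C\sqrt{\log(1/\ell)}\big\}\qquad(A\in\mathcal T,\ \|\xi\|^2\le\lambda). \tag{5.13}$$

It remains to pass from $\lambda$ to $\lambda'$. Now fix $\lambda'$ and the exponent $\kappa$ of the theorem. For a unit vector $e$, the function $z\mapsto u(A,ze)$ is entire and bounded by $e^{|z|^2/2}$. By (5.13), it is at most $C\ell^{1-\kappa/2}$ in absolute value on $[-\sqrt\lambda,\sqrt\lambda]$. Apply the three-circles theorem after the substitution $z=\frac12\sqrt\lambda\,(y+1/y)$, with inner circle $|y|=1$ and a sufficiently large fixed outer circle. This gives $|u|\le C\ell^{1-\kappa}$ for $|z|^2\le\lambda'$, which is the first bound in (1.2).

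By (5.4) and (5.13), $v\le C\ell^{1-\kappa}$ on $\{\Lambda\le\lambda'\}$. On that set the density of $U$ is uniformly bounded near $b$. So, for small $t$,
$$\mathrm E|\psi|\le\Pr[|U-b|\le t]+2v/t\le Ct+C\ell^{1-\kappa}/t .$$
Taking $t=\ell^{1/2}$ gives the second bound. $\square$

## 6. Concluding remarks

Theorem 1.1 covers the smallest samples, $N=p+1$ and $N=p+2$, in which [P] found its main evidence for parsimony. It does not conflict with that evidence. It says that the oracle's advantage cannot be obtained by any single test without a loss on every contour, but it does not say how large the set of losing alternatives is. Two problems remain.

*The Exchange-Rate Problem* is to determine how the best constant in (1.2) grows with $p$ and $N$. The proof gives no useful numerical value, and in high dimensions a small loss may buy a much larger gain.

*The Nuisance-Mean Problem* is to decide whether (1.2) persists when further unknown mean vectors are present, as in the two-sample test of discriminant analysis.
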